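# Insurance Contract with Energy Storage: A Golden-Ratio Law for the Value of Foresight under Stagewise Independent Weather

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility that insures lost load and owns energy storage must interrupt low-value users before it knows whether high-value users will need the stored energy. Planning models commonly avoid this decision by assuming perfect foresight. We determine, to leading order, the largest error that this assumption can cause. We consider one lossless store and small, risk-neutral users whose values of lost load differ by a factor of at most $\rho$. Weather and demand are independent across stages, arbitrary within a stage, and revealed when the stage begins. For fixed $\varepsilon>0$, we prove that a utility without foresight can keep the expected cost of lost load within a factor $1+\varepsilon$ of the perfect-foresight cost by multiplying its storage by $\log_\varphi\ln\rho+O(\ln\ln\ln\rho)$, where $\varphi$ is the golden ratio. The leading term cannot be improved. The same expression gives the worst-case ratio between the social costs of the optimal insurance plan and the perfect-foresight plan. Without independence, this ratio can reach order $\ln\rho/\ln\ln\rho$.

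## I. Introduction

### A. Background and motivation

In a system supplied only by renewable energy, bad weather causes lost load. Reliability insurance lets a user choose how much compensation he receives for an interruption. His choice tells the utility his value of lost load (VOLL), which can then guide investment.

Zhao, Wang, Huang and Lin [1] jointly designed such a contract and the renewable capacity. They left energy storage and random demand for future work. Storage changes the problem. Without it, each hour can be handled separately, and a forecast is useless once the capacity is built. With it, serving a low-value user today may force the utility to compensate a high-value user next week.

Planning studies usually dispatch storage as if the whole weather path were known [5]. The resulting capacities and outage rates are the natural inputs for pricing insurance, but a real utility may be unable to deliver those rates. The obvious remedy is a separate reserve for every user type, which multiplies the storage by the number of types. We therefore ask:

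- How much storage does a utility without foresight need in order to deliver the reliability that a perfect-foresight plan promises?

### B. Related works

Chao and Wilson [2] and Oren and Doucet [3] developed priority service and interruption insurance. Billimoria *et al.* [4] studied an insurer who contracts for generation. Our premium formula is the standard one from this literature.

Schmidt [5] numerically compared perfect-foresight planning with planning under independent monthly stages, which is the information structure that we use. Saleheen *et al.* [6] planned fully renewable microgrids with a two-stage scenario model. Hanser [7] expressed unserved energy through a reflected storage process and considered priority menus. Reserves for priority classes go back to Topkis [8].

Worst-case guarantees for online allocation are known for booking limits [9], energy harvesting [10] and replenished inventories [11]. They concern the reward from served demand, so they give no relative bound on the cost of rare shortages. Lifshits and Setterqvist [12] compared adaptive and clairvoyant control for Brownian input and quadratic cost. The result closest in form to ours is by Brustle *et al.* [13]: in single-choice stopping, $\Theta(\log\log(1/\varepsilon))$ copies of an instance recover a $1-\varepsilon$ share of the prophet's reward. We know of no earlier tight bound on the storage that replaces foresight for heterogeneous VOLLs and general independent stages.

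Our proofs use the polymatroid greedy method [14] and effective bandwidths [15]. Doubly exponential tails with Fibonacci exponents also arise, for a different reason, in load balancing [16].

### C. Main results

We consider one lossless store that starts full. Let $\rho$ be the ratio of the highest to the lowest VOLL, and let $\varphi=(1+\sqrt5)/2$.

- *Storage that replaces foresight:* With independent stages, a storage factor of $\log_\varphi\ln\rho+O(\ln\ln\ln\rho)$ matches the perfect-foresight cost of lost load within any fixed factor $1+\varepsilon$. No smaller leading term guarantees any constant factor.
- *Cost of the optimal contract:* Under the same assumption, this expression is the worst-case ratio between the social costs of the optimal insurance plan and the perfect-foresight plan.
- *Guarantee for every type:* Under the same assumption, one dispatch bounds the expected lost load above every VOLL level at once. It uses the order of the VOLLs but not their values.
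- *Impact of the weather model:* A storage factor of order $\ln\ln\rho$ can be necessary even with constant demand and i.i.d. weather. Markov weather can require order $\ln\rho/\ln\ln\rho$.

The upper bound is asymptotic. Its lower-order term has large constants, so it is not a sizing rule for realistic $\rho$.

## II. System Model

The investment horizon consists of finitely many hours $t$, grouped into consecutive *stages* $s$, such as days or months. The data $\omega^s$ of stage $s$ are its hourly weather and demands. They are revealed when the stage begins, and their law is known. For a sequence $a$ and an interval $I$, we write $a(I)=\sum_{t\in I}a^t$.

**Assumption 1 (Stagewise independence).** The data $\omega^1,\omega^2,\dots$ are independent.

Stages may have different laws, and dependence within a stage is unrestricted.

### A. Users

There are $K$ types, with VOLLs $0<V_1<\dots<V_K$ and *spread* $V_K/V_1$. The aggregate demand $D_k^t\ge0$ of type $k$ may be random and has finite mean. As in [1], users are risk neutral, and the utility observes demands but not individual VOLLs. Each user is too small to affect the dispatch. The electricity-bill price is $p\le V_1$.

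### B. Utility

The utility builds renewable capacity $r$ and storage capacity $b$ at cost $c_rr+c_bb$. Generation in hour $t$ is $r\Theta^t$, where $\Theta^t\in[0,1]$. The store is lossless, has no power limit, and starts full. Surplus energy can be spilled.

A *dispatch* specifies net withdrawals $x^t\ge-r\Theta^t$. The *depth* of the store, meaning its empty capacity, follows
$$y^0=0,\qquad y^t=(y^{t-1}+x^t)^+\le b .$$
Equivalently, $x(I)\le b$ for every interval $I$. A dispatch is *causal* if it uses no data from future stages.

In a shortage, lower types are cut first. Define the deficits
$$d_k^t=\sum_{m\ge k}D_m^t-r\Theta^t,\qquad k=1,\dots,K+1 .$$
With $V_0=0$, the lost load of types $k$ and above and the total cost of lost load are
$$S_k(x)=\sum_t(d_k^t-x^t)^+,\qquad C(x)=\sum_{k=1}^K(V_k-V_{k-1})S_k(x).$$
Section V-C covers the proportional allocation rule of [1].

## III. Insurance Contract Design

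### A. Contract items

Item $k$ pays $V_k-p$ per unit of lost load. Let $q_k^t$ be the fraction of its holders' demand that is cut. If they have no demand, set $q_k^t=q_{k+1}^t$, with $q_{K+1}^t=0$.

A user $i$ with demand $D_i^t$ who holds item $k$ expects to lose $Q_{ik}=\mathbb E\sum_tD_i^tq_k^t$, which is nonincreasing in $k$. His premium is
$$\Pi_{ik}=(V_1-p)Q_{i1}+\sum_{m=2}^k(V_m-V_{m-1})Q_{im}.\tag{1}$$

### B. Users' problem in choosing a contract

Apart from the bill for his full demand, a type-$k$ user who chooses item $m$ has expected cost $\Pi_{im}+(V_k-V_m)Q_{im}$. If he buys no insurance, he is cut together with type 1 and has expected cost $(V_k-p)Q_{i1}$. The contract is *valid* if item $k$ is a best choice for every type-$k$ user.

**Proposition 1.** *For every dispatch, the premiums (1) give a valid contract.*

### C. Utility's problem of the optimal contract design

Unlike [1], we let the regulator add a fixed charge or rebate that does not depend on users' choices. It sets the expected profit to a regulated level $\xi$. Users' total expected cost then equals the social cost plus $\xi$. By Proposition 1, minimizing it is the following problem.

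**Problem-Ins: Joint design of insurance, renewables and storage**
$$C^{\rm Ins}=\inf\{c_rr+c_bb+\mathbb E\,C(x):\ r,b\ge0,\ x\text{ is a causal dispatch}\}.$$

## IV. Benchmark

**Problem-PF: Perfect-foresight planning** is the same problem without causality. We denote its value by $C^{\rm PF}$ and a benchmark's storage capacity by $B$.

For a sequence $a$ and $c>0$, define
$$\mathcal U_c(a)=\max_{\mathcal F}\sum_{I\in\mathcal F}\big(a(I)-c\big),$$
where $\mathcal F$ ranges over families of disjoint intervals, including the empty family. For fixed $r$, let $U_k(B)=\mathbb E\,\mathcal U_B(d_k)$.

**Proposition 2.** *Every dispatch with capacity $B>0$ has $S_k\ge\mathcal U_B(d_k)$. With perfect foresight, equality can hold for all $k$ at once. Hence the least expected cost of lost load under perfect foresight is*
$$W(B)=\sum_k(V_k-V_{k-1})U_k(B).$$

Thus foresight gives the types $k$ and above the reliability they would have if the lower types did not exist.

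## V. Analysis of Insurance Contract

All proofs are in the appendices.

### A. Dispatch without foresight

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let Assumption 1 hold, and fix $r\ge0$, $B>0$, $\varepsilon\in(0,1]$ and an integer $L\ge1$. Some causal dispatch with storage capacity at most*
$$\Big(L+c_0\ln(L+\ln K)+\frac{c_0}{\varepsilon}\ln\frac2\varepsilon\Big)B$$
*satisfies*
$$\mathbb E\,S_k\le(1+\varepsilon)\,U_k(B)+e^{-\varphi^L}U_1(B)\qquad\text{for every }k .$$
*The dispatch does not depend on the values $V_1,\dots,V_K$.*

The dispatch divides the store into layers and applies stricter rationing rules in deeper layers. Suppose that layer $j$ is in use with probability $P_j$. Its rule can then afford to cut roughly every load whose service risks exhausting a store of size $B$ with probability above $P_j$.

To cross this layer, the remaining loads must still draw more than $B$, which has probability about $P_j$. Moreover, the crossing must start from layer $j-1$ or deeper, which depends only on earlier stages. Up to a controlled factor, this gives
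$$P_{j+1}\le P_j\,P_{j-1}.$$
The exponents therefore grow like Fibonacci numbers.

### B. Limits of causal dispatch

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and let $h_K=\sum_{k\le K}1/k$.

**Proposition 3.** *For $K\ge2$ and $\theta\in(0,1/2]$, the following instances exist. They have one-hour stages and deterministic demands. The benchmark uses $r=2$, and the bounds on causal dispatch hold for every $r$ and $b$.*

1. *Independent weather and spread $\theta^{1-F_{K+1}}$, with $W(1)=(K-1)\theta$ and $\mathbb E\,C\ge K-b$ for every causal dispatch.*
2. *Markov weather and spread $\theta^{1-K}$, with the same two conclusions.*
3. *Constant demands, i.i.d. weather and spread $\theta^{1-K}$, with $W(1)\le2K\theta h_K$ and $\mathbb E\,C\ge K(h_K-b)/2$ for every causal dispatch.*

### C. Value of foresight

Consider all instances that satisfy Assumption 1 and have spread at most $\rho$. Let $\alpha_\varepsilon(\rho)$ be the infimum of the factors $\alpha$ such that, in every instance and for all $r$ and $B>0$, a causal dispatch with capacity $\alpha B$ achieves $\mathbb E\,C\le(1+\varepsilon)W(B)$. Let $R(\rho)$ be the supremum of $C^{\rm Ins}/C^{\rm PF}$ over the instances with $C^{\rm PF}>0$.

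**Theorem 2.** *For every fixed $\varepsilon>0$, as $\rho\to\infty$,*
$$\alpha_\varepsilon(\rho)=\log_\varphi\ln\rho+O(\ln\ln\ln\rho),\qquad R(\rho)=\log_\varphi\ln\rho+O(\ln\ln\ln\rho).$$

These bounds are uniform in the horizon, the number of types, and the laws of the stages. They also cover two variants of the model.

*Proportional allocation.* Under the rule of [1], give all demand in an hour its demand-weighted average VOLL. This lies in $[V_1,V_K]$, so the rounding argument in Appendix V gives the same upper bounds. The instance in Proposition 3(1) has only one active type per hour, so the lower bounds also persist.

*Conversion losses.* Suppose charging and discharging have efficiencies $e_1$ and $e_2$. In each hour, multiply the generation, and the most valuable demand that it can cover, by $e_1$. Multiply the remaining demand by $1/e_2$, and divide each VOLL by the factor applied to its demand. This gives an equivalent lossless instance. The upper bounds therefore hold with $\rho/(e_1e_2)$ in place of $\rho$.

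## VI. Numerical Studies

### A. Setup

We evaluate the first two instances of Proposition 3 with $\theta=0.1$. In both, the least capacity with which a causal dispatch matches $W(1)$ is exactly $K-(K-1)\theta$ for the values of $K$ below. It is attained by cutting $(K-1)\theta$ units in the first hour and serving everything else.

| Types $K$ | Spread, independent weather | Spread, Markov weather | Storage factor |
|---|---|---|---|
| 2 | $10$ | $10$ | 1.9 |
| 3 | $10^2$ | $10^2$ | 2.8 |
| 4 | $10^4$ | $10^3$ | 3.7 |
| 5 | $10^7$ | $10^4$ | 4.6 |

### B. Impact of heterogeneity and weather dependence

These instances are adverse by design. They show that a spread of 100 already allows perfect foresight to understate the required storage by a factor of 2.8.

For large spreads, dependence matters greatly. Taking $\theta=K^{-2}$ in the Markov instance gives storage and social-cost ratios of order $\ln\rho/\ln\ln\rho$. Stationarity, however, does not remove the gap. Taking $\theta=1/(4Ah_K)$ in the i.i.d. instance shows that any fixed cost factor $A\ge1$ requires a storage factor of at least $h_K-1=(1-o(1))\ln\ln\rho$.

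## VII. Conclusion

We studied reliability insurance with one store and random demand. Under stagewise independence, the worst-case value of perfect foresight is $\log_\varphi\ln\rho$ to leading order, whether it is measured in storage or in social cost. Sharper lower-order terms, efficient computation of the dispatch, and networks with several stores remain open.

## Appendix I. Proof of Proposition 1

For $m<k$, equation (1) and the monotonicity of $Q_{ik}$ give
$$(V_k-V_m)Q_{ik}\le\Pi_{ik}-\Pi_{im}\le(V_k-V_m)Q_{im}.$$
These are the two incentive constraints between types $m$ and $k$. Likewise, $\Pi_{ik}\le(V_k-p)Q_{i1}$, so declining insurance is no better. ∎

## Appendix II. Proof of Proposition 2

Call a sequence $z$ *$c$-feasible* if $z(I)\le c$ for all intervals $I$. Call $I$ *tight* if $z(I)=c$.

**Lemma 1.**

(a) *If $z$ is $c$-feasible, then $\sum_t(a^t-z^t)^+\ge\mathcal U_c(a)$.*

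(b) *Equality holds if, in addition, $z\le a$ and every $t$ with $z^t<a^t$ lies in a tight interval.*

(c) *Let $a_1\ge\dots\ge a_{K+1}$ be sequences with $a_{K+1}\le0$. There are $c$-feasible sequences $z_1\ge\dots\ge z_{K+1}=a_{K+1}$ with $z_k\le a_k$ and $\sum_t(a_k^t-z_k^t)=\mathcal U_c(a_k)$.*

*Proof.* For (a), the loss on any interval $I$ is at least $a(I)-c$.

For (b), two intersecting tight intervals have a tight union, because $z(I\cup J)=2c-z(I\cap J)\ge c$. Hence the entire loss lies on disjoint tight intervals, and on each it equals $a(I)-c$.

For (c), start from $z_{k+1}$ and raise the coordinates one at a time, as far as $a_k$ and feasibility allow. The result $z_k$ satisfies (b). ∎

Apply (a) and (c) to $a_k=d_k$ with $c=B$. The dispatch $z_1$ attains every lower bound because $z_1\ge z_k$. This proves Proposition 2. ∎

We will also use the *greedy* recursion for capacity 1:
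$$Y^0=0,\qquad \ell^t=(Y^{t-1}+a^t-1)^+,\qquad Y^t=\min\{1,(Y^{t-1}+a^t)^+\}.\tag{2}$$
The sequence $a-\ell$ satisfies (b), so $\sum_t\ell^t=\mathcal U_1(a)$. Running (2) backward in time gives losses $G^t\ge0$ that depend only on $a^t,a^{t+1},\dots$ and satisfy
$$\sum_tG^t=\mathcal U_1(a),\qquad a(I)-1\le G(I)\quad\text{for all }I.\tag{3}$$

## Appendix III. Proof of Theorem 1

Choose units so that $B=1$.

### A. Reduction to one decision per stage

Apply Lemma 1(c), with $c=1$, to the deficits within stage $s$. Let $z_k$ be the resulting schedules, $E_k^s$ their losses, and $\tilde X_k^s$ their total withdrawals. Put $X_k^s=\max\{\tilde X_k^s,-1\}$. These are functions of $\omega^s$, and
$$1\ge X_1^s\ge\dots\ge X_{K+1}^s\ge-1,\qquad X_{K+1}^s\le0 .$$

We claim that
$$\sum_sE_k^s+\mathcal U_1(X_k)\le\mathcal U_1(d_k).\tag{4}$$
Take a 1-feasible $z\le d_k$ on the whole horizon with loss $\mathcal U_1(d_k)$, and let $w^s$ be its total in stage $s$. The sequence $w$ is 1-feasible, and $w\le\tilde X_k$ by Lemma 1(a) within each stage. Therefore
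$$\mathcal U_1(\tilde X_k)\le\sum_s(\tilde X_k^s-w^s)=\mathcal U_1(d_k)-\sum_sE_k^s .$$
Replacing values below $-1$ by $-1$ does not change (2), which proves (4).

Now suppose that we causally choose stage withdrawals $x^s\in[X_{K+1}^s,X_1^s]$ that form a $b$-feasible sequence. Within stage $s$, use a convex combination of two adjacent schedules $z_{m+1},z_m$ whose total is $\min\{x^s,\tilde X_1^s\}$. This schedule is at least $z_k$ for $k>m$, and at most $d_k$ for $k\le m$. In both cases, the lost load of types $k$ and above is at most $E_k^s+(X_k^s-x^s)^+$.

Any interval of hours consists of whole stages and at most two partial stages, so capacity $b+2$ suffices. Write $u_k=\mathbb E\,\mathcal U_1(X_k)$. By (4), it remains to achieve
$$\sum_s\mathbb E(X_k^s-x^s)^+\le(1+\varepsilon)u_k+e^{-\varphi^L}u_1 .\tag{5}$$
In the rest of this appendix, all time indices denote stages.

### B. Layered dispatch

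A *rule* is a sequence $x^s\in[X_{K+1}^s,X_1^s]$ in which $x^s$ depends only on $\omega^s$. Fix rules $x_0,\dots,x_M$, thresholds $0=H_0<\dots<H_{M+1}$, and $b=H_{M+1}+2$. From depth $y$, *policy $j$* withdraws
$$\min\Big\{x_0^s,\ \min_{1\le i\le j}\max\{x_i^s,H_i-y\},\ b-y\Big\}.\tag{6}$$
This lies in $[X_{K+1}^s,X_1^s]$. Let $y_j^s$ be the resulting depth, with $y_j^0=0$. Two properties follow directly from (6).

- **(P1)** The next depth is a nondecreasing, 1-Lipschitz function of the current depth, and it is nonincreasing in $j$. In particular, $y_j^s\le y_{j-1}^s$.
- **(P2)** The depth rises by at most 1 per stage. If $y_j^s>H_j$, then $y_j^s-y_j^{s-1}\le x_j^s$.

For a parameter $\gamma\in(0,1]$, define
$$P_j=\max_s\Pr(y_{j-1}^s\ge H_j-\gamma),\qquad 1\le j\le M+1 .$$

We use policy $M$ and denote its withdrawals by $x$. Let $\hat x^s$ be (6) without the term $b-y$, and let $o^s=\hat x^s-x^s$. If index $j\ge1$ attains the minimum in $\hat x^s$, then $\hat x^s\ge x_j^s$ and $y_{j-1}^s\ge y_M^s\ge H_j$. Hence
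$$(X_k^s-x^s)^+\le(X_k^s-x_0^s)^++\sum_{j=1}^M\mathbf 1\{y_{j-1}^s\ge H_j\}(X_k^s-x_j^s)^++o^s .\tag{7}$$

To bound the last term, consider the maximal runs of stages $s$ with $y_M^{s-1}\ge b-2$. Every stage with $o^s>0$ lies in such a run and ends at depth $b$. Each run starts from a depth below $b-1$.

Let $I$ extend from the start of a run to its last stage with $o^s>0$. Then $x(I)\ge1$, so $o(I)\le X_1(I)-1\le G(I)$, where $G$ is given by (3) for $X_1$. Since $G^s$ is independent of $y_M^{s-1}$,
$$\sum_s\mathbb E\,o^s\le\sum_s\Pr(y_M^{s-1}\ge H_{M+1})\,\mathbb E\,G^s\le P_{M+1}u_1 .\tag{8}$$

### C. Rules for the shallow layers

**Lemma 2.** *Let $\kappa=e^{5\eta}$ if $0<\eta\le1/10$, and $\kappa=10e^{5\eta}$ if $\eta\ge1$. In either case there is a rule $x$ such that, for all $k$, $t$ and $h$,*
$$\sum_s\mathbb E(X_k^s-x^s)^+\le\kappa u_k,\qquad \Pr\Big(\max_{s\le t}x([s,t])\ge h\Big)\le e^{-\eta(h-5)} .$$

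*Proof.* Write $\psi(X)=\eta^{-1}\ln\mathbb E\,e^{\eta X}$ and $a_k^s=\psi(X_k^s)$. Apply Lemma 1(c) to these deterministic sequences with $c=5$. By continuity, some fixed convex combination $x^s$ of two adjacent variables $X_{m+1}^s,X_m^s$ has $\psi(x^s)=z_1^s$.

As $s$ decreases, $\exp\big(\eta(x-z_1)([s,t])\big)$ is a martingale with mean one. Since $z_1$ is 5-feasible, Doob's maximal inequality gives the second claim.

For each $k$ and $s$, either $X_k^s\le x^s$ always or $X_k^s\ge x^s$ always. In the latter case, apply Jensen's inequality under the density $e^{\eta x^s}/\mathbb E\,e^{\eta x^s}\ge e^{-2\eta}$. It gives $a_k^s-z_1^s\ge e^{-2\eta}\,\mathbb E(X_k^s-x^s)$. Thus
$$\sum_s\mathbb E(X_k^s-x^s)^+\le e^{2\eta}\,\mathcal U_5(a_k).$$
It remains to bound $\mathcal U_5(a_k)$. We drop the index $k$.

*Case $\eta\le1/10$.* Let $\lambda=(e^\eta-1)/(2-e^\eta)\le\eta e^{3\eta}$. Run (2) for $X$ on an interval $I$. Let $v_s(y)$ be the expected loss in $I$ after stage $s$, starting from depth $y$. This function is nondecreasing and 1-Lipschitz.

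Put $Z_s=v_s(Y^s)-v_s(0)\in[0,1]$ and $g_s=v_{s-1}(0)-v_s(0)\ge0$. Given the past, $\ell^s+Z_s$ has mean $Z_{s-1}+g_s$. Since $\ell^s\in[0,1]$ and $(e^\eta-1)(1+\lambda)=\lambda$,
$$e^{\eta\ell^s}(1+\lambda Z_s)\le1+\lambda(\ell^s+Z_s).$$
The conditional mean of the left side is therefore at most $(1+\lambda Z_{s-1})e^{\lambda g_s}$. Iterating gives $\mathbb E\,e^{\eta\ell(I)}\le e^{\lambda\mathbb E\ell(I)}$. Because $X(I)\le1+\ell(I)$, we obtain
$$a(I)-1\le e^{3\eta}\,\mathbb E\,\mathcal U_1(X|_I).$$
Summing over disjoint intervals gives $\mathcal U_5(a)\le e^{3\eta}u$.

*Case $\eta\ge1$.* Since $a^s\le1$, an interval $I$ contains at least $(a(I)-5)/5$ disjoint subintervals $I'$ with $a(I')\ge4$. Fix one. Let $q$ be the largest probability, over starting points in $I'$, that some partial sum of $X$ from that point within $I'$ exceeds 2. Then $\mathbb E\,\mathcal U_1(X|_{I'})\ge q$.

A partial sum is at most 3 when it first exceeds 2, so independence gives $\Pr(X(I')>3i)\le q^i$. If $q\le e^{-3\eta}/2$, then
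$$\mathbb E\,e^{\eta X(I')}\le\sum_{i\ge0}e^{3\eta(i+1)}q^i\le2e^{3\eta}<e^{4\eta},$$
which contradicts $a(I')\ge4$. Hence $q>e^{-3\eta}/2$. Summing over the subintervals gives $\mathcal U_5(a)\le10e^{3\eta}u$. ∎

### D. Rules for the deep layers

**Lemma 3.** *Let $j\ge2$, $H_j-H_{j-1}\ge1$ and $H_{j+1}-H_j=1+2\gamma$. Let $\beta>0$, and let $m\ge(b-H_j)/\gamma$ and $n\ge1$ be integers. Given $x_0,\dots,x_{j-1}$, there is a rule $x_j$ such that*
$$\sum_s\mathbb E\big[\mathbf 1\{y_{j-1}^s\ge H_j\}(X_k^s-x_j^s)^+\big]\le2u_k/\beta\quad\text{for all }k,\tag{9}$$
$$P_{j+1}\le P_{j-1}\big[(K+1)e^{-n}+4K\beta n^2m2^mP_j\big].\tag{10}$$

*Proof.* Write $H=H_j$ and $A^s=\Pr(y_{j-1}^s\ge H\mid\omega^s)$.

*Step 1: Construction.* We build rules $z_{K+1}=X_{K+1}\le z_K\le\dots\le z_1$ with $z_k\le X_k$, and set $x_j=z_1$. Given $z_{k+1}$, define $z_k^s$ in increasing order of $s$. Let
$$T_k^s=\max_{s'\le s}z_k([s',s-1])+\max_{s'\ge s}z_{k+1}([s+1,s']),$$
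where empty sums are zero. This variable is bounded and independent of $\omega^s$. Let $\tau(v)=\Pr(T_k^s+v>1)$. Define $z_k^s$ as the projection of $\sup\{v:\tau(v)\le\beta A^s\}$ onto $[z_{k+1}^s,X_k^s]$.

Say that $k$ is *raised* at $s$ if $z_k^s>z_{k+1}^s$. This event depends only on $\omega^s$. The function $\tau$ is nondecreasing and left-continuous, with right limit $\Pr(T_k^s+v\ge1)$. Therefore
$$k\text{ is raised at }s\ \Longrightarrow\ \Pr(T_k^s+z_k^s>1\mid\omega^s)\le\beta A^s,\tag{11}$$
$$z_k^s<X_k^s\ \Longrightarrow\ \Pr(T_k^s+z_k^s\ge1\mid\omega^s)\ge\beta A^s.\tag{12}$$

*Step 2: Lost load.* If $T_k^s+z_k^s\ge1$, then $s$ lies in an interval $I$ with $z_k(I)\ge1$. On this interval, $(X_k-z_k)(I)\le X_k(I)-1$. A minimal cover by such intervals splits into two families of disjoint intervals. Hence
$$\sum_s(X_k^s-z_k^s)\mathbf 1\{T_k^s+z_k^s\ge1\}\le2\,\mathcal U_1(X_k).$$
Taking expectations and using (12) gives $\beta\sum_s\mathbb E[A^s(X_k^s-z_k^s)]\le2u_k$. Since $x_j\ge z_k$, this proves (9).

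*Step 3: A window of recent stages.* Fix $t$. Let $Y_{s,s'}$ be the depth after stage $s'$ when policy $j-1$ starts from depth $H$ after stage $s$. Set $t_0=t$. While $t_i>0$, let $t_{i+1}$ be the largest $s\in[1,t_i-1]$ with
$$\Pr(Y_{s,t_i}<H-\gamma)>1/2,$$
or 0 if there is none. The intervals $(t_{i+1},t_i]$ are deterministic, and we call them *blocks*.

Stop at the first stage of a block at which $y_{j-1}\ge H$. By (P1) and the definition of the block, the depth at its end is at least $H-\gamma$ with conditional probability at least $1/2$. So $y_{j-1}$ reaches $H$ in a given block with probability at most $2P_j$.

Let $\mathcal W$ be the union of the $nm2^m$ most recent blocks, or of all blocks if there are fewer. Then
$$\Pr(y_{j-1}^s\ge H\text{ for some }s\in\mathcal W)\le2nm2^mP_j .\tag{13}$$

Suppose that $\mathcal W\ne[1,t]$. Call a block *good* if $Y_{t_{i+1},t_i}<H-\gamma$. The blocks of $\mathcal W$ are good independently, each with probability above $1/2$. Split them into $n2^m$ groups of $m$ consecutive blocks. Let $\mathcal N$ be the event that no group is entirely good. Then
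$$\Pr(\mathcal N)\le(1-2^{-m})^{n2^m}\le e^{-n}.$$

By (P1), a good block lowers the depth of policy $j$ by more than $\gamma$ from any starting depth of at least $H$. Since $b-m\gamma\le H$, the depth $y_j$ can exceed $H$ at all block endpoints of $\mathcal W$ only on $\mathcal N$. If $\mathcal W=[1,t]$, set $\mathcal N=\emptyset$.

*Step 4: Separating the past.* Let $\sigma$ be the largest $s\le t$ with $x_j([s,t])>1$, if one exists. Let $\mathcal E$ be the event that $\sigma$ exists and that either $\sigma\in\mathcal W$ or $\mathcal N$ holds. The event $\mathcal E\cap\{\sigma=s\}$ depends only on $\omega^s,\dots,\omega^t$.

Suppose that $y_j^t\ge H_{j+1}-\gamma$, and let $s_0<t$ be the last index with $y_j^{s_0}\le H$. By (P2), $x_j([s_0+1,t])\ge1+\gamma$, so $\sigma$ exists and $\sigma>s_0$. Thus $y_j>H$ throughout $[\sigma,t]$, and $y_j^{\sigma-1}>H-1\ge H_{j-1}$. By Step 3, $\mathcal E$ holds. Independence and $y_j\le y_{j-2}$ now give
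$$\Pr(y_j^t\ge H_{j+1}-\gamma)\le\sum_s\Pr(\mathcal E,\sigma=s)\,P_{j-1}\le P_{j-1}\big[e^{-n}+\Pr(\sigma\in\mathcal W)\big].\tag{14}$$

*Step 5: Bounding $\Pr(\sigma\in\mathcal W)$.* Suppose that $\sigma\in\mathcal W$. Since $z_{K+1}\le0$, some type is raised in $[\sigma,t]$. Let $k$ be the smallest such type, and let $s$ be the last stage in $[\sigma,t]$ at which $k$ is raised. Then $x_j=z_k$ on $[\sigma,t]$, and $z_k=z_{k+1}$ on $[s+1,t]$. Hence $T_k^s+z_k^s>1$.

For each fixed $k$, let $\mathcal W_k$ be the set of $s\le t$ for which the expected number of raises of $k$ in $[s+1,t]$ is at most $n$. This is an interval ending at $t$.

If the stage found above lies outside $\mathcal W_k$, then $k$ is never raised in $\mathcal W_k$, although the expected number of raises there exceeds $n$. By independence, this has probability at most $e^{-n}$.

By (11), the other case has probability at most
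$$\beta\sum_{s\in\mathcal W\cap\mathcal W_k}\Pr(k\text{ is raised at }s,\ y_{j-1}^s\ge H).$$
Stop at the first $s\in\mathcal W\cap\mathcal W_k$ with $y_{j-1}^s\ge H$. The conditional expected number of later raises up to $t$ is at most $n$. By (13), the last display is therefore at most $\beta(n+1)\cdot2nm2^mP_j$.

Summing over $k$ and substituting in (14) proves (10). ∎

### E. Choice of parameters

Set
$$\gamma=\frac1L,\quad m=L(L+4),\quad\beta=\frac{6L}\varepsilon,\quad n=\lceil\varphi^L+\ln(2K+2)\rceil,\quad\Gamma=8K\beta n^2m2^m .$$
Let $J$ be the least positive integer with $2^J\ge\ln\Gamma$, and let $M=J+L$. Put $\eta_0=\varepsilon/20$ and $\eta_j=2^{j-1}$ for $j\ge1$. Define
$$H_{j+1}-H_j=\begin{cases}6+\big(6\eta_{j+1}+\ln(30/\varepsilon)\big)/\eta_j,&0\le j\le J,\\ 1+2\gamma,&J<j\le M.\end{cases}$$

Then $b=H_{J+1}+L+4$ and $H_{J+1}=18J+O(\varepsilon^{-1}\ln(2/\varepsilon))$. Since $\ln\Gamma=O(L^2+\ln K+\ln(2/\varepsilon))$, the capacity $b+2$ satisfies the bound in the theorem.

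For $j\le J$, take $x_j$ from Lemma 2 with parameter $\eta_j$. Applying (P2) after the last time the depth is at most $H_j$ gives
$$\Pr(y_j^t\ge H_{j+1}-1)\le\frac{\varepsilon}{30}e^{-6\eta_{j+1}} .\tag{15}$$
In particular, $P_J$ and $P_{J+1}$ are at most $e^{-3\cdot2^J}\le e^{-4}/\Gamma$.

For $j>J$, take $x_j$ successively from Lemma 3. Then (10) gives
$$P_{j+1}\le\tfrac12P_{j-1}\big(e^{-\varphi^L}+\Gamma P_j\big).$$
Since $\varphi^{i-1}+\varphi^i=\varphi^{i+1}$, induction yields $\Gamma P_{J+i}\le e^{-\varphi^i}$ for $0\le i\le L+1$. Hence $P_{M+1}\le e^{-\varphi^L}$.

We now sum the expectations in (7).

- Rule 0 contributes at most $e^{\varepsilon/4}u_k\le(1+\varepsilon/3)u_k$.
- For $1\le j\le J$, the event $y_{j-1}^s\ge H_j$ implies $y_{j-1}^{s-1}\ge H_j-1$, which is independent of $\omega^s$. By (15) and Lemma 2, these rules contribute at most $(\varepsilon/3)u_k\sum_{j\ge1}e^{-\eta_j}\le\varepsilon u_k/3$.
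- By (9), the $L$ deep rules contribute at most $2Lu_k/\beta=\varepsilon u_k/3$.
- By (8), the last term contributes at most $e^{-\varphi^L}u_1$.

This proves (5) and Theorem 1. ∎

## Appendix IV. Proof of Proposition 3

Every hour is either *dark* ($\Theta^t=0$) or *sunny* ($\Theta^t=1$). Total hourly demand is 1. With $r=2$, a sunny hour serves all demand and refills a store of capacity 1.

*Instance 1.* There are $K$ hours, and the demand in hour $k$ belongs to type $k$. Hour $k$ is dark independently with probability $\theta^{F_{k-1}}$. Let $V_k=\theta^{1-F_{k+1}}$. Since $\sum_{i\le k}F_{i-1}=F_{k+1}-1$, the first $k$ hours are all dark with probability $1/V_k$.

With foresight, it is optimal to use the store in the last hour of each dark run. Thus hour $k<K$ is cut exactly when hours $k$ and $k+1$ are both dark. The expected cost is $V_k\theta^{F_{k-1}+F_k}=\theta$, so $W(1)=(K-1)\theta$.

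For a causal dispatch, let $l_k$ be the expected lost load in hour $k$, given that the first $k$ hours are dark. Conditioning on later hours does not change $l_k$. The path on which all hours are dark therefore shows that $\sum_kl_k\ge K-b$. Hence $\mathbb E\,C\ge\sum_kV_k\cdot V_k^{-1}l_k\ge K-b$.

*Instance 2.* Keep the same demands and set $V_k=\theta^{1-k}$. Hour 1 is dark. A dark hour is followed by a dark hour with probability $\theta$, and the sunny state is absorbing. The first $k$ hours are again all dark with probability $1/V_k$. Hours $k$ and $k+1$ are both dark with probability $\theta/V_k$. Both calculations above apply.

*Instance 3.* There are $2K$ hours, each dark independently with probability $\theta$. Choose constant demands with $\sum_{m\ge k}D_m=1/k$, and let $V_k=\theta^{-k}$.

In (2), the sequence $d_k$ loses load only in an hour that is dark together with the preceding $k$ hours. That loss is at most $1/k$. Hence $U_k(1)\le2K\theta^{k+1}/k$ and $W(1)\le2K\theta h_K$.

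For a causal dispatch, fix $t\le K$ and condition on a history in which hour $t$ is sunny. Let $x_1,\dots,x_K$ be the expected withdrawals if the next $K$ hours are dark. Their sum is at most $b$. The dark run reaches its $k$th hour with probability $\theta^k$, and that hour then costs at least $V_k(1/k-x_k)$. So the run has expected cost at least $h_K-b$.

Runs with different starting hours are disjoint, and hour $t$ is sunny with probability at least $1/2$. Summing over $t$ gives $\mathbb E\,C\ge K(h_K-b)/2$. ∎

## Appendix V. Proof of Theorem 2

*Upper bounds.* We may assume $\varepsilon\le1$. Put $\varepsilon'=\varepsilon/5$, round each VOLL down to the grid $V_1(1+\varepsilon')^i$, and merge equal values. At most $1+\ln\rho/\ln(1+\varepsilon')$ types remain. Rounding does not increase $W(B)$, and it lowers the cost of any dispatch by a factor of at most $1+\varepsilon'$.

Apply Theorem 1 with $\varepsilon'$ and $L=\lceil\log_\varphi\ln(\rho/\varepsilon')\rceil$. Since $V_KU_1(B)\le\rho W(B)$,
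$$\mathbb E\,C\le(1+\varepsilon')(1+2\varepsilon')W(B)\le(1+\varepsilon)W(B).$$
For fixed $\varepsilon$, the storage factor is $\log_\varphi\ln\rho+O(\ln\ln\ln\rho)$.

Now take $\varepsilon=1$ and apply this to any perfect-foresight plan, keeping its renewable capacity. A plan without storage needs no foresight. Therefore $R(\rho)\le\max\{\alpha_1(\rho),2\}$.

*Lower bounds.* For large $\rho$, let $K$ be the largest integer with $2\varphi^K\ln K\le\ln\rho$. Then $K=\log_\varphi\ln\rho-O(\ln\ln K)$. Use Proposition 3(1) with $\theta=K^{-2}$. Since $F_{K+1}\le\varphi^K$, its spread is at most $\rho$.

Here $W(1)<1/K$, while every causal dispatch with $b\le K-1$ has expected cost at least 1. Hence $\alpha_\varepsilon(\rho)\ge K-1$ once $K\ge1+\varepsilon$.

Finally, take $c_b=1$ and $c_r=1/(2K)$. Then $C^{\rm PF}\le1+2/K$ and $C^{\rm Ins}\ge\inf_b\{b+(K-b)^+\}=K$. Therefore $R(\rho)\ge K-2$. ∎
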